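# Relay-Assisted Random Access with Fixed Probabilities: The Largest Full-Duplex Gain with $K$ Relays Is of Order $K/\log K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput can be gained when relays transmit and receive at the same time. Saturated users reach a destination directly or through one of $K$ buffered relays. The links have Rayleigh fading with arbitrary fixed mean powers, and a packet is decoded when its SINR reaches a threshold $\gamma$. Nodes transmit, and relays accept packets, with constant probabilities, which we optimize separately with and without full-duplex operation. For one relay the supremum of the gain over all networks is two. For $K\ge2$ relays the gain is $O(K/\log K)$, and it is also at most $17+16/\gamma$. The order $K/\log K$ is attained whenever $\gamma\le 1/(2K)$. In the network that attains it, a single relay is full-duplex and all the queues are stable. That relay stays busy almost without interruption, and its interference synchronizes the others. The example is a worst-case construction with very weak links.

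## I. Introduction

Relay-assisted random access with multi-packet reception (MPR) was analyzed for a half-duplex relay in [1]. Pappas, Ephremides and Traganitis [2] allowed the relay to transmit and receive simultaneously. They computed the queue characteristics and the throughput, and showed numerically that accurate self interference cancelation can raise the throughput. Delay was added in [3]. Relays that accept only part of the traffic appear in [4] and, for full duplex, in [5]. Networks with several relays are studied in [6] and [7].

It is commonly expected that removing self interference can at best double the throughput. Gains of at most two were found for spatial networks of bidirectional links in [8], [9] and [10]. Gains above two were reported for centrally scheduled multi-hop networks in [11]. In a two-hop network a scheduler can replace each full-duplex slot by one slot for the users and one for the relays, so it loses at most a factor of two. Random access has no such schedule, and the relays' queues are coupled through interference. We are not aware of an earlier bound on the optimized gain for several random access relays, or of an example in which it exceeds two.

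In this work we determine the order of this gain for the protocol of [2], extended to $K$ relays and to partial acceptance. The mean received powers are arbitrary but fixed. The transmission and acceptance probabilities may differ between nodes, but they do not depend on time or on the past. Let $G(K,\gamma)$ be the supremum over networks of the ratio between the best throughput with full duplex allowed and the best half-duplex throughput. We first confirm that $G(1,\gamma)=2$. Our main result is

$$
10^{-6}\,\frac{K}{\ln K}\;\le\; G(K,\gamma)\;\le\; 112\,\frac{K}{\ln K},\qquad K\ge2,\quad 0<\gamma\le\frac1{2K}. \tag{1}
$$

The upper bound holds for every $\gamma$, even when the full-duplex relays are centrally controlled. The lower bound uses only one full-duplex relay, with perfect cancelation. A small threshold is necessary for a large gain, because we also prove $G(K,\gamma)\le17+16/\gamma$.

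The model is given in Section II. In Section III we treat one relay, prove the upper bounds for $K$ relays, and then construct the matching example. We evaluate the constants in Section IV and conclude in Section V.

## II. System Model

### A. Network Model

There are $N$ saturated users, $K$ relays and a destination $d$. Time is slotted, a transmission carries one packet, and acknowledgements are immediate and reliable. The relays have unlimited buffers, start empty and generate no traffic. They forward packets only to $d$.

In each slot user $i$ transmits with probability $q_i$. Relay $k$ transmits with probability $q_k$ if its queue is nonempty at the start of the slot. When relay $k$ decodes a user's packet that $d$ has missed, it offers to store the packet with probability $a_k$. If several relays offer, one of them is chosen uniformly, as in [6]. All these choices are independent. The protocol of [2] is the case $K=1$ with acceptance probability one.

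The aggregate throughput is

$$
T=\limsup_{t\to\infty}\frac1t\,E[\text{number of packets delivered to } d \text{ in the first } t \text{ slots}].
$$

As in [2], it is defined whether or not the queues are stable. By stability we mean positive recurrence of the vector of queue lengths.

### B. Physical Layer Model

When $i$ transmits, node $j$ receives power $\xi(i,j)h(i,j)$. The fading variables $\xi(i,j)$ are exponential with mean one, and are independent across links and slots. The mean powers $h(i,j)\ge0$ include transmit power, path loss and the fading parameter of the link. The noise power is normalized to one.

A packet is decoded when its SINR is at least $\gamma>0$. If $\mathcal T$ is the set of transmitting nodes, link $ij$ therefore succeeds with probability

$$
P^j_{i/\mathcal T}=\exp\Big(-\frac{\gamma}{h(i,j)}\Big)\prod_{m\in\mathcal T\setminus\{i\}}\Big(1+\gamma\frac{h(m,j)}{h(i,j)}\Big)^{-1}, \tag{2}
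$$

and with probability zero if $h(i,j)=0$.

A *half-duplex* relay decodes nothing while it transmits. For a *full-duplex* relay $j$, the factor $m=j$ in (2) describes the residual self interference. Thus $h(j,j)$ plays the role of the self interference coefficient of [2], and $h(j,j)=0$ is perfect cancelation.

For a given network, let $T_H$ be the supremum of $T$ over all transmission and acceptance probabilities when every relay is half-duplex. Let $T_F$ be the supremum when each relay may also be operated in full duplex. We define

$$
G(K,\gamma)=\sup\, T_F/T_H ,
$$

where the supremum is over all $N$ and all mean powers with $T_F>0$.

## III. Analysis

### A. One-relay case

Fix the probabilities of a full-duplex system with throughput $T$. In a slot where the relay is silent, let $D_0$ be the mean number of direct deliveries and $\lambda_0$ the mean number of stored packets. In a slot where it transmits, let $D_1\le D_0$ be the mean number of direct deliveries and $A$ the relay's success probability.

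Counting packets as they reach $d$ gives $T\le\max\{D_0,D_1+A\}$. Interference cannot help a packet leave its user, so also $T\le D_0+\lambda_0$.

If $D_1+A\le D_0$, then $T\le D_0\le T_H$, because the relay can be switched off. Otherwise $A>0$. Operate the relay in half duplex with transmission probability one, keeping the other probabilities. Its queue never exceeds $N$, so the fraction $u$ of slots in which it is silent satisfies $u\lambda_0=(1-u)A$. The throughput is

$$
u(D_0+\lambda_0)+(1-u)D_1=uD_0+(1-u)(D_1+A)\ge\max\{u,1-u\}\,T\ge T/2 .
$$

For the reverse direction, take one user with no direct link and a relay with perfect cancelation. Let both hops succeed with probability $\beta<1$. With all probabilities equal to one, the full-duplex throughput is at least $\beta^2$. A half-duplex relay needs two slots for each packet, so $T_H\le1/2$. Letting $\beta\to1$ gives the expected answer.

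**Theorem 1.** *For every $\gamma>0$, $G(1,\gamma)=2$.*

### B. $K$-relay case

Fix the users' probabilities, and consider any operation of the relays, with throughput $T$. Here the relays may be centrally controlled. We require only that the set of transmitting relays is chosen independently of the fading and of the users' decisions in the current slot. For a vector $x$ we write $x(V)=\sum_{k\in V}x_k$.

#### 1) Arrival and service rates

Let $D$ be the direct throughput when all relays are silent, so that $D\le T_H$. Let $A_k$ be the success probability of relay $k$ when no other relay transmits, averaged over the users' decisions. By (2), if the set of transmitting relays is $S\ni k$, then $k$ succeeds with probability $A_k\pi_k(S)$, where

$$
\pi_k(S)=\prod_{j\in S\setminus\{k\}}(1-b_{jk}),\qquad b_{jk}=\frac{\gamma h(j,d)}{h(k,d)+\gamma h(j,d)} .
$$

If $h(k,d)=0$, then $A_k=0$ and we set $b_{jk}=1$.

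For acceptance probabilities $a$, let $\lambda_k(a)$ be the mean number of packets stored by $k$ in a slot where all relays are silent. This is continuous in $a$ and nonincreasing in $a_j$ for $j\ne k$.

**Lemma 1.** *There are acceptance probabilities $a$ and a random set $S$ such that $\lambda_k=\lambda_k(a)$ satisfies*

$$
T\le D+2\sum_k\lambda_k,\qquad \lambda_k\le A_k\,E\big[\mathbf 1_{\{k\in S\}}\pi_k(S)\big]. \tag{3}
$$

*Proof.* Call a user's transmission *weak* if it would fail at $d$ even with the relays' interference removed. The other transmissions occur at rate $D$.

Choose a sequence of horizons along which the limit defining $T$ is attained and the finitely many averages below converge. Let $S$ have the limiting time-averaged law of the set of transmitting relays. Let $r_k$ be the rate at which $k$ delivers packets that it obtained from weak transmissions. Then

$$
T\le D+\sum_k r_k,\qquad r_k\le A_k\,E\big[\mathbf 1_{\{k\in S\}}\pi_k(S)\big].
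$$

Let $F(V)$ be the mean number of weak transmissions per slot that some relay in $V$ would decode if all relays were silent. Then $r(V)\le F(V)$ for every $V$.

The set $\{a\in[0,1]^K:\lambda_k(a)\le r_k\text{ for all }k\}$ is compact and contains zero. Choose a point of it that maximizes $\sum_ka_k$, and let $V=\{k:a_k=1\}$.

For $k\notin V$ we have $\lambda_k=r_k$, since otherwise $a_k$ could be increased. Hence $\sum_k\lambda_k\ge r(V^c)$. Every weak transmission decoded in $V$ is stored by some relay, so $\sum_k\lambda_k\ge F(V)\ge r(V)$. Adding these two inequalities gives the first part of (3). The second follows from $\lambda_k\le r_k$. ∎

#### 2) The throughput of a set of half-duplex relays

**Lemma 2.** *For every set $V$ of relays and all probabilities $(q_k)_{k\in V}$,*

$$
T_H\ge\frac12\sum_{k\in V}\min\Big\{\lambda_k\prod_{j\in V}(1-q_j),\;\; q_kA_k\prod_{j\in V\setminus\{k\}}(1-q_jb_{jk})\Big\}. \tag{4}
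$$

*Proof.* Use half-duplex relays, with the acceptance probabilities of Lemma 1 on $V$ and zero elsewhere. Denote the two entries of the minimum by $\alpha_k$ and $\sigma_k$. Whatever the other queues contain, relay $k$ stores at least $\alpha_k$ packets on average in a slot where it is empty. It delivers with probability at least $\sigma_k$ in a slot where it is nonempty.

Let $u$ be the expected fraction of the first $t$ slots in which $k$ is empty. Its expected number of deliveries is at least $(1-u)t\sigma_k$. It is also at least $ut\alpha_k-N$, because a batch that enters an empty queue is delivered before the queue is empty again. Since $\max\{u,1-u\}\ge1/2$, (4) follows. ∎

From now on we omit the relays with $\lambda_k=0$, and put $x_k=\lambda_k/A_k\le1$. Suppose that $x(V)\le y$ with $y\ge1$, and take $q_k=x_k/(2y)$. Both products in (4) are then at least $1/2$. We obtain

$$
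\lambda(V)\le 8y\,T_H\qquad\text{whenever } x(V)\le y \text{ and } y\ge1. \tag{5}
$$

#### 3) The aggregate throughput

The number $\pi_k(S)$ is the probability that the power of $k$ at $d$ is at least $\gamma$ times the total power of $S\setminus\{k\}$. At most $1+1/\gamma$ relays can have this property at once. By (3), $\sum_kx_k\le1+1/\gamma$, and (5) gives

$$
T\le(17+16/\gamma)\,T_H .
$$

We turn to the dependence on $K$. Taking $y=K$ in (5) gives $T\le(1+16K)T_H$, which is at most $112(K/\ln K)T_H$ for $2\le K\le6$.

Let $K\ge7$ and $y=K^{3/4}\ge4$. We show that

$$
\sum_k\lambda_k\le\Big(16y+\frac{32K}{\ln K}\Big)T_H. \tag{6}
$$

If $\sum_kx_k\le y$, this follows from (5). Otherwise order the relays by decreasing $A_k$, and let $U$ be the shortest initial segment with $x(U)\ge y$. Put $s=\min_{k\in U}A_k$. Since $x(U)\le2y$, (5) gives $\lambda(U)\le16yT_H$. Also $\lambda(U^c)\le sK$. It remains to prove $T_H\ge s\ln K/32$.

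Let $U'=\{k\in U:x_k\ge y/(2K)\}$, so that $x(U')\ge y/2$. By (3), some realization of $S$ satisfies

$$
\sum_{k\in S\cap U'}\pi_k(S)\ge y/2 .
$$

Let $V=\{k\in S\cap U':\pi_k(S)\ge1/K\}$. Then $|V|\ge y/2-1\ge y/4$. For $k\in V$ we have

$$
\sum_{j\in V\setminus\{k\}}b_{jk}\le-\ln\pi_k(S)\le\ln K .
$$

(Selecting links with small total normalized interference is a familiar step in SINR scheduling; see [12].)

Give every relay of $V$ the transmission probability

$$
q=\frac{\ln K}{8|V|}\le\frac{\ln K}{2K^{3/4}} .
$$

The inequalities $\ln K\le(4/e)K^{1/4}$ and $(\ln K)^2\le K^{3/4}$ give $q\le K^{-1/2}\le1/2$ and $q\ln K\le1/2$. Consequently

$$
(1-q)^{|V|}\ge e^{-2q|V|}=K^{-1/4},\qquad \prod_{j\in V\setminus\{k\}}(1-qb_{jk})\ge\frac12 .
$$

On $V$ we have $A_k\ge s$ and $\lambda_k\ge sK^{-1/4}/2$. Both entries of the minimum in (4) are therefore at least $qs/2$. Thus $T_H\ge|V|qs/4=s\ln K/32$, which proves (6).

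Finally, (3) and (6) give

$$
\frac{T}{T_H}\le1+32K^{3/4}+\frac{64K}{\ln K}\le\Big(\frac{129}{e}+64\Big)\frac K{\ln K}\le112\,\frac K{\ln K}.
$$

We have proved the following.

**Theorem 2.** *For $K\ge2$ and $\gamma>0$,*

$$
G(K,\gamma)\le\min\Big\{112\,\frac{K}{\ln K},\;17+\frac{16}{\gamma}\Big\}.
$$

*The same bound on $T/T_H$ holds for centrally controlled full-duplex relays whose transmissions are chosen without knowledge of the current fading or the current decisions of the users.*

### C. $n$ symmetric relays and a pacer

#### 1) The network and its success probabilities

Let $\ell\ge13$ be an integer, and let

$$
n=2^\ell,\qquad 0<\gamma\le\frac1{2n},\qquad p=n^{-48},\qquad w=140\,\ell,\qquad \mu=3wp .
$$

Note that $p\le\mu\le np$.

Relays $1,\dots,n$ are called *workers*, and each has $\ell$ users of its own. Relay $0$ is called the *pacer* and has one user. The mean powers are as follows.

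| Link | Mean received power |
|---|---|
| A worker's user to that worker | $1$ |
| A worker to any other worker | $1/\gamma$ |
| The pacer to any worker | $1/(\gamma p^2)$ |
| A worker to $d$, and to the pacer | $\gamma/\ln(1/p)$ |
| The pacer to $d$, and the pacer's user to the pacer | $\gamma/\ln(1/\mu)$ |

All other mean powers are zero, including $h(0,0)$. In particular there are no direct deliveries.

Suppose that $m$ workers transmit. Then (2) gives three properties.

**(P1)** A transmitting worker succeeds with probability between $p/2$ and $p$. Indeed $\ln(1/p)/\ln(1/\mu)\le2$, so the product in (2) is at least $e^{-\gamma(n+1)}\ge1/2$. Two given workers both succeed with probability at most $p^2$, since each must overcome the noise.

**(P2)** The pacer's link to $d$ succeeds with probability $\mu\rho^m$, where

$$
\rho=\Big(1+\gamma\frac{\ln(1/\mu)}{\ln(1/p)}\Big)^{-1},\qquad \frac12\le\rho^m\le1 .
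$$

The link from its user has the same success probability whenever the pacer is able to receive.

**(P3)** When all relays are silent, a transmitting user of a worker succeeds with probability at least $e^{-\gamma\ell}\ge1/2$. In general, at a silent worker this probability is multiplied by $2^{-m}$, and by a further factor of at most $p^2$ if the pacer transmits. Given the set of transmitting relays, the numbers of packets stored by different workers are independent.

The idea is the following. By (P3), $O(\log n)$ transmitting workers are enough to block reception at all the others. Left alone, the workers become empty and are refilled one at a time, so only $O(\log n)$ of them transmit. If reception is blocked for long enough, they all become empty and can then be refilled together. A full-duplex pacer can block reception for that long, because it replenishes its queue while transmitting. We will see that no choice of probabilities produces this effect in half duplex.

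#### 2) Stability of the queues with a full-duplex pacer

Let the pacer be full-duplex and the workers half-duplex. Put

$$
L=\frac{16\ell}{p},\qquad J=4\mu L=26880\,\ell^2,\qquad \varepsilon=\frac1{4J}.
$$

Then $\mu\le\varepsilon$. The pacer transmits with probability $q_0=1-1/L$, and its user with probability $(1-\varepsilon)q_0$. All other transmission and acceptance probabilities equal one.

A worker receives only when it is empty, so its queue never exceeds $\ell$. Let $Q_0$ be the pacer's queue length. Let $\sigma=q_0\mu\rho^m$, where $m$ is the number of nonempty workers. Given the state, the pacer stores a packet with probability $(1-\varepsilon)\sigma$. If $Q_0>0$, it independently delivers one with probability $\sigma$.

Outside the finite set $\{Q_0=0\}$, the drift of $Q_0$ is thus at most $-\varepsilon q_0\mu/2$. The empty state can be reached from every state. By Foster's criterion the chain on the states reachable from the empty state is positive recurrent.

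In the stationary regime, let $f_j=E[\sigma\mathbf 1_{\{Q_0=j\}}]$. Equality of the arrival and departure rates gives $f_0=\varepsilon E[\sigma]$. The probability flow from level $j$ to level $j+1$ is at most $(1-\varepsilon)f_j$. The reverse flow is equal to it, and is at least $(1-\mu)f_{j+1}$. Hence $f_{j+1}\le f_j$.

Since $q_0\mu/2\le\sigma\le q_0\mu$, we get $P(Q_0=j)\le2\varepsilon$ for every $j$. Therefore

$$
P(Q_0\ge J)\ge\frac12. \tag{7}
$$

#### 3) The aggregate throughput with a full-duplex pacer

Let the pacer toss its transmission coin in every slot, even when it is empty. Consider $L+1$ consecutive slots in the stationary regime. Condition on the event that $Q_0\ge J$ initially, that the first $L$ coins say "transmit", and that the last says "remain silent". By (7), this event has probability at least

$$
\frac12\Big(1-\frac1L\Big)^L\frac1L\ge\frac1{8L}.
$$

We bound the conditional probabilities of three failures during the first $L$ slots.

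1. The pacer delivers at least $J$ packets. By Markov's inequality this has probability at most $\mu L/J=1/4$.
2. Some worker stores a packet while the pacer transmits. By (P3) this has probability at most $Ln\ell p^2=16n\ell^2p\le1/8$.
3. Some worker transmits in all $L$ slots and succeeds fewer than $\ell$ times. By (P1) and the exponential Markov inequality, this has probability at most $n2^\ell(1-p/4)^L\le(4e^{-4})^\ell\le1/8$.

With conditional probability at least $1/2$, none of them occurs. The pacer then transmits throughout the $L$ slots, the workers store nothing, and they all become empty. In the last slot every relay is silent, so by (P3) the workers store at least $n\ell/2$ packets on average.

The workers' queues are bounded, so their delivery rate equals their arrival rate. It follows that

$$
T\ge\frac1{8L}\cdot\frac12\cdot\frac{n\ell}{2}=\frac{np}{512}. \tag{8}
$$

#### 4) Simultaneous arrivals when all relays are half-duplex

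Now let every relay be half-duplex, and fix arbitrary transmission and acceptance probabilities. We assume neither symmetry nor stability. Put

$$
R=4\ell,\qquad \zeta=2^{-R}=n^{-4},\qquad \delta=n^9p=n^{-39}.
$$

The *frequency* of a type of slot is the upper limit of the expected fraction of such slots among the first $t$.

An *activation* occurs when an empty worker stores at least one packet. A worker delivers between any two of its activations. In any interval, the number of activations is therefore at most $n$ plus the number of worker deliveries. In particular, slots with an activation have frequency at most $np$. A *burst* is a slot with at least $R+3$ activations. Our aim is to show that bursts are rare.

Let $c_k\le\ell$ be the mean number of packets stored by worker $k$ when all relays are silent. If $B$ is the set of nonempty workers at the start of a slot, put

$$
W=\sum_{j\in B}q_j,\qquad \varphi=\prod_{j\in B}\Big(1-\frac{q_j}2\Big)\le e^{-W/2}.
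$$

Given the past, $\varphi=E[2^{-m}]$. By (P3), an empty worker $k$ stores at most $c_k\varphi$ packets on average. The same holds for a nonempty worker, because $1-q_k\le1-q_k/2$. Moreover,

$$
W\ge w\quad\Longrightarrow\quad c_k\varphi\le\ell e^{-70\ell}\le p^2\quad\text{for every worker } k. \tag{9}
$$

We classify slots according to the state at their start.

- A slot is *calm* if $c_k\varphi\le\delta$ for every empty worker $k$. By (9), $W<w$ in every non-calm slot.
- A slot is *closed* if $Q_0>0$ and $q_0>1-\zeta$, and it is *open* otherwise. In an open slot the pacer is silent with probability at least $\zeta$.

A closed non-calm slot in which some relay delivers is called *marked*. A slot is *exceptional* if one of the following occurs.

- **(E1)** Two or more workers deliver.
- **(E2)** The slot is open and non-calm, and either a worker delivers or the pacer stores a packet.
- **(E3)** The slot is closed, and the pacer delivers and remains nonempty.
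- **(E4)** The slot is the last of $R$ successive marked slots, in none of which the pacer delivers.

**Lemma 3.** *Exceptional slots have frequency at most $3\ell p/n^3$.*

*Proof.* By (P1), the frequency of (E1) is at most $n^2p^2\le p/n^3$.

In an open non-calm slot, some empty worker stores at least $\zeta\delta$ packets on average, and it never stores more than $\ell$. An activation thus has probability at least $\zeta\delta/\ell$. Such slots therefore have frequency at most $np\ell/(\zeta\delta)$. The frequency of (E2) is at most

$$
(np+\mu)\frac{np\ell}{\zeta\delta}\le\frac{2\ell p}{n^3}.
$$

Each occurrence of (E3) takes $Q_0$ from $j+1$ to $j$, for some $j\ge1$. It can be matched to a distinct earlier step from $j$ to $j+1$. That step requires the pacer to be silent and to receive in a closed slot. Hence (E3) has frequency at most $\zeta\mu\le p/n^3$.

In a closed non-calm slot, given the past, the pacer delivers with probability at least $(1-\zeta)\mu/2\ge wp$. Some worker delivers with probability at most $Wp<wp$. So, given the history up to any marked slot, the probability that there is a next marked slot and that it has no pacer delivery is at most $1/2$. The probability that this happens $R$ times in succession is at most $\zeta$. Marked slots have frequency at most $np+\mu\le2np$, so (E4) has frequency at most $2p/n^3$.

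The four bounds sum to $(2\ell+4)p/n^3\le3\ell p/n^3$. ∎

**Lemma 4.** *In an interval whose slots are all non-calm and non-exceptional, the workers deliver at most $R$ packets.*

*Proof.* Since (E2) does not occur, an open slot is followed by an open slot. Since (E3) does not occur, a closed slot with a pacer delivery is also followed by an open slot. The closed slots therefore form an initial segment of the interval, and only the last of them can contain a pacer delivery.

Since (E1) and (E2) do not occur, workers deliver one at a time, and only in marked slots. The marked slots of the interval are successive marked slots, and all but possibly the last have no pacer delivery. Since (E4) does not occur, there are at most $R$ of them. ∎

**Lemma 5.** *Bursts have frequency at most $13\ell p/n^2$.*

*Proof.* Add a fictitious calm and exceptional slot before the first slot; this changes no frequency. Call a slot *clean* if it is calm, or if none of the earlier slots back to and including the last calm one is exceptional. Whether a slot is clean is determined by the past.

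We first count bursts in slots that are not clean. Take a maximal interval of non-calm slots, truncated at the time horizon. Suppose that it and its preceding calm slot together contain $z$ exceptional slots. If $z=0$, all its slots are clean. If $z\ge1$, Lemma 4 shows that it contains at most $(z+1)R+zn\le3zn$ worker deliveries, and hence at most $4zn$ activations. Each exceptional slot is counted for at most one interval. By Lemma 3, these bursts have frequency at most $12\ell p/n^2$.

Now condition on the past of a clean slot. If the slot is calm, let $Z=\emptyset$. Otherwise let $Z$ be the set of workers that have delivered since the start of the last calm slot. By Lemma 4 and the absence of (E1), $|Z|\le R+1$.

Every currently empty worker outside $Z$ was empty at the start of the last calm slot. Since then $\varphi$ has grown by a factor of at most $2^{|Z|}$. Thus

$$
c_k\varphi\le2^{R+1}\delta=2n^{-35}\qquad\text{for every empty worker } k\notin Z.
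$$

A burst activates at least two such workers, say $j$ and $k$. By the conditional independence in (P3), and by $1-3q/4\le(1-q/2)^{3/2}$, they are both activated with probability at most

$$
\begin{aligned}
c_jc_kE[4^{-m}]&=c_jc_k\prod_{i\in B}\Big(1-\frac{3q_i}4\Big)\le c_jc_k\varphi^{3/2}\\
&=(c_jc_k)^{1/4}(c_j\varphi)^{3/4}(c_k\varphi)^{3/4}\le\sqrt\ell\,(2n^{-35})^{3/2}.
\end{aligned}
$$

There are at most $n^2/2$ pairs. The conditional probability of a burst is therefore at most $\sqrt{2\ell/n}\;n^{-50}\le p/n^2$. Adding the two cases proves the lemma. ∎

#### 5) The aggregate throughput when all relays are half-duplex

Call a packet stored by a worker *regular* if it is stored in a slot that has $W<w$ and is not a burst. By (9) and Lemma 5, the workers store non-regular packets at rate at most

$$
np^2+n\ell\cdot\frac{13\ell p}{n^2}=\Big(np+\frac{13\ell^2}{n}\Big)p\le p,
$$

where we used $\ell\ge13$. Their delivery rate is no larger.

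At any time, consider the most recent slot in which a regular packet was stored. Every worker that now holds a regular packet was nonempty at the start of that slot or was activated in it. The transmission probabilities of these workers therefore sum to at most $w+R+2$. By (P1), regular packets are delivered at rate at most $(w+R+2)p$, however long the queues are.

The pacer delivers at rate at most $\mu=3wp$. For every choice of the probabilities, we conclude that

$$
T\le(4w+R+3)\,p\le565\,\ell p .
$$

Together with (8), this proves the following.

**Theorem 3.** *Let $\ell\ge13$, $n=2^\ell$ and $0<\gamma\le1/(2n)$. The above network with $n+1$ relays has $T_H\le565\,\ell p$. When the pacer alone is made full-duplex, with perfect cancelation, there are constant probabilities for which all queues are stable and $T\ge np/512$. In particular,*

$$
\frac{T_F}{T_H}\ge\frac{n}{289280\,\log_2 n}. \tag{10}
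$$

To obtain the lower bound in (1) for $K>2^{13}$, let $n$ be the largest power of two that is at most $K-1$. Then $n\ge K/2$ and $\gamma\le1/(2n)$. Add isolated relays to reach $K$, and use $(\ln2)/578560>10^{-6}$. For $2\le K\le2^{13}$, the lower bound follows from $G(K,\gamma)\ge1$. With Theorem 2, this completes the proof of (1).

## IV. Numerical Results

The constants were chosen to keep the proofs simple. The table evaluates (10) and the bound $112K/\ln K$ for $K=n+1$ and $\gamma\le1/(2n)$.

| $n$ | Gain of the example is at least | Gain of any network is at most |
|---|---|---|
| $2^{24}$ | $2.4$ | $1.2\times10^{8}$ |
| $2^{30}$ | $123$ | $5.8\times10^{9}$ |
| $2^{40}$ | $9.5\times10^{4}$ | $4.5\times10^{12}$ |

Our estimates certify a gain above two only from $n=2^{24}$ onward, and the absolute throughputs in the example are very small. The result identifies the worst-case order of growth. It does not predict the gain of a typical deployment.

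## V. Conclusions

We bounded the benefit of simultaneous transmission and reception in relay-assisted random access with fixed powers and optimized constant probabilities. With one relay the throughput can at most double. With $K$ relays and $\gamma\le1/(2K)$, the largest gain is of order $K/\log K$. One full-duplex relay attains this order with stable queues, and central control of all the relays cannot exceed it.

The gain comes from coordination. In the example the pacer carries a vanishing share of the traffic, while its interference makes the other relays receive together. The half-duplex bound of Theorem 3 concerns constant probabilities; it does not cover protocols with a common clock, memory or power control.

Several questions remain. For small fixed $\gamma$, taking $K=\lfloor1/(2\gamma)\rfloor$ in (1) and using Theorem 2 determines $\sup_KG(K,\gamma)$ up to a factor of order $\log(1/\gamma)$, and this gap is open. It would also be of interest to find the least $K$ for which the gain exceeds two, and the largest gain when the mean powers come only from path loss in the plane.
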